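\documentclass[twoside,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\wm}{\widetilde{m}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bwm}{\widetilde{\mathbf{m}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}

\title{A Deterministic Proof of the Laplacian Spectral Radius Bound\\ from Local Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Preciado showed that a uniform sample of local subgraphs gives, with any prescribed confidence, a lower bound on the largest eigenvalue of the normalized Laplacian of a weighted undirected graph without self-loops or isolated nodes. Their bound is the value of a program in which the unknown spectral moments range over intervals centered at sampled estimates. In this paper, we prove their theorem in a few lines and without probability, by checking that the estimates themselves are feasible. The bound therefore holds for every nonempty sample and for intervals of any width, including zero. We also show that the companion upper bound, with the widths prescribed by Wu and Preciado, holds for every nonempty set of nodes, but never improves on the trivial bound $2$ when the graph has at least four nodes.
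\end{abstract}

\section{Introduction}

Large networks are often observed only through \emph{egonets}, the subgraphs found within a few hops of selected nodes. It is natural to ask what such observations certify about the spectrum of the whole network. Wu and Preciado \cite{WP} gave an answer for the spectral radius $\lambda_1$ of the normalized Laplacian. They estimate the first spectral moments from randomly chosen egonets, surround each estimate by a confidence interval, and optimize over the moment sequences that lie in these intervals. Their main result \cite[Theorem 4.4]{WP} says that the optimal value is at most $\lambda_1$ with a prescribed probability.

We show that this inequality never fails. The sampled moments may be far from the true ones, but they satisfy the same matrix inequalities, and nothing more is needed.

\subsection{Previous Work}

Semidefinite bounds on the support of a measure in terms of its moments were studied by Lasserre \cite{Las}. They were applied to the exact spectral moments of a graph in \cite{PJ,PJV}, and to moments computed from all of its egonets in \cite{PDJ}. Sampled moments have also been used to approximate the whole spectral distribution \cite{CKSV}.

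The proof in \cite{WP} shows that the \emph{true} moments are feasible with high probability. It has five steps: a count of closed walks, which identifies the true moments with averages of local quantities; a bound on the range of those quantities; Hoeffding's inequality; a union bound; and Lasserre's bound on the support.

The work closest to our argument is that of Barreras, Hayhoe, Hassani and Preciado \cite[Lemma 9 and Theorem 10]{BHHP}. For the adjacency matrix, they deduce from the classical moment problem that a semidefinite lower bound is valid for any measure supported on the spectrum, including the measure that counts closed walks at one node. Our proof rests on the same principle. The computation we use to verify it is the classical Rayleigh--Ritz computation on a Krylov subspace; see \cite{Gol,GM}. We claim no novelty for either. What we add is the observation that they remove the probabilistic part of \cite[Theorem 4.4]{WP} altogether, which we have not found in the literature.

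\subsection{Our contribution}

For weighted undirected graphs without self-loops or isolated nodes, we obtain the following.
\begin{itemize}
\item We prove the lower bound of \cite{WP} for every nonempty sample and all nonnegative interval widths (Theorem~\ref{thm:main}). The five steps above are replaced by one identity, together with the fact that a principal submatrix of a positive semidefinite matrix is positive semidefinite. The whole proof is in Section~\ref{sec:main}, and it quotes no other result.
\item We treat the upper bound that \cite{WP} mentions after its main theorem. With the widths of \cite{WP}, it also holds for every nonempty set of nodes, but it is at least $2$ on every graph with four or more nodes (Theorem~\ref{thm:upper}).
\end{itemize}

\section{Problem Formulation}

\subsection{Notation and Preliminaries}

Let $\cH$ be an undirected graph on $\cV=\{1,\dots,n\}$ with positive edge weights, no self-loops and no isolated nodes. Write $W=[w_{ij}]$ for its weighted adjacency matrix and $D=\mathrm{diag}(d_i)$ for its matrix of weighted degrees. The \emph{normalized Laplacian} $L:=I-D^{-1/2}WD^{-1/2}$ is symmetric and has unit diagonal. Its eigenvalues are $\lambda_1\geq\dots\geq\lambda_n$. The notation $M\succeq0$ means that $M$ is positive semidefinite.

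Fix a radius $r\geq1$. Let $L_i$ be the principal submatrix of $L$ indexed by the nodes within $r$ hops of $i$, with $i$ listed first.\footnote{This is the matrix $W_{i,r}(\mathcal{L}(\cH))$ of \cite{WP}. As in that paper, its entries are normalized by the degrees in $\cH$, not by the degrees inside the egonet.} Let $e$ denote the first standard basis vector of the appropriate dimension. For a nonempty sample $\cS\subseteq\cV$ and $0\leq k\leq2r+1$, the \emph{local} and \emph{sampled moments} are
\begin{equation}\label{eq:moments}
\phi_i^{(k)}:=e^TL_i^ke,\qquad \wm_k:=\frac{1}{|\cS|}\sum_{i\in\cS}\phi_i^{(k)}.
\end{equation}
Since $L$ has unit diagonal, $\wm_0=\wm_1=1$. We write $\bwm=(\wm_0,\dots,\wm_{2r+1})$.

Any sequence $\bm=(m_0,\dots,m_{2r+1})$ defines two Hankel matrices,
\[
[H_{2r}(\bm)]_{ab}:=m_{a+b},\qquad [H_{2r+1}(\bm)]_{ab}:=m_{a+b+1},\qquad 0\leq a,b\leq r.
\]

\subsection{Problem Statement}

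Given tolerances $t_2,\dots,t_{2r+1}\in[0,\infty]$, the moment sequences compatible with the sample form the box
\[
\cB:=\{\bm:\ m_0=m_1=1,\ \ |m_k-\wm_k|\leq t_k\ \text{ for } 2\leq k\leq 2r+1\}.
\]
The bound of Wu and Preciado is
\begin{equation}\label{eq:program}
\begin{array}{rrl}
\widetilde\beta_r:= & \displaystyle\inf_{x,\;\bm\in\cB} & x\\[2mm]
&\text{s.t.} & H_{2r}(\bm)\succeq0,\\
&& x\,H_{2r}(\bm)-H_{2r+1}(\bm)\succeq0.
\end{array}
\end{equation}
The moments are variables here because the sample does not determine them.\footnote{The display in \cite{WP} writes only $x$ under the minimum. If $\bm$ were instead frozen at the true moments, the program could not be evaluated from the sample. For completeness, Section~\ref{sec:true} proves the theorem under that reading too.} For a confidence level $\Delta\in[0,1]$, the tolerances chosen in \cite{WP} are
\begin{equation}\label{eq:tk}
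t_k=2^{k-1}\sqrt{\frac{1}{2|\cS|}\ln\frac{4r}{1-\Delta}},
\end{equation}
with $t_k=\infty$ when $\Delta=1$. The statement to be proved is the following.

\medskip
\noindent\textbf{Problem} (\cite[Theorem 4.4]{WP})\textbf{.} Show that $\Pr(\lambda_1\geq\widetilde\beta_r)\geq\Delta$ when $\cS$ is a uniform sample and the tolerances are given by \eqref{eq:tk}.

\section{Moment-Based Lower Bound}\label{sec:main}

\subsection{Sampled Moments as Quadratic Forms}

We first show that linear inequalities satisfied by $L$ pass to the Hankel matrices of any sample.

\begin{lemma}\label{lem:key}
If $\alpha,\gamma\in\mathbb{R}$ and $\alpha I+\gamma L\succeq0$, then $\alpha H_{2r}(\bwm)+\gamma H_{2r+1}(\bwm)\succeq0$.
\end{lemma}

\begin{proof}
Given $c=(c_0,\dots,c_r)^T\in\mathbb{R}^{r+1}$, put $z_i:=\sum_{a=0}^r c_aL_i^ae$. Since $L_i$ is symmetric, \eqref{eq:moments} gives
\[
\frac1{|\cS|}\sum_{i\in\cS}z_i^T(\alpha I+\gamma L_i)z_i
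=\sum_{a,b=0}^r c_ac_b\,(\alpha\wm_{a+b}+\gamma\wm_{a+b+1})
=c^T\big(\alpha H_{2r}(\bwm)+\gamma H_{2r+1}(\bwm)\big)c.
\]
The left side is nonnegative, because each $\alpha I+\gamma L_i$ is a principal submatrix of $\alpha I+\gamma L\succeq0$.
\end{proof}

\subsection{Bound on the Spectral Radius from Arbitrary Egonets}

\begin{theorem}\label{thm:main}
For every nonempty sample $\cS$ and all tolerances $t_k\in[0,\infty]$, we have $\lambda_1\geq\widetilde\beta_r$. In particular, for a uniform sample and the tolerances \eqref{eq:tk},
\[
\Pr(\lambda_1\geq\widetilde\beta_r)=1\geq\Delta .
\]
\end{theorem}

\begin{proof}
Take $x=\lambda_1$ and $\bm=\bwm\in\cB$. Since $I\succeq0$ and $\lambda_1I-L\succeq0$, Lemma~\ref{lem:key} gives both constraints in \eqref{eq:program}. Hence $\widetilde\beta_r\leq\lambda_1$.
\end{proof}

This solves the Problem. The same proof applies when nodes are sampled with repetition. Moreover, enlarging $\cB$ can only decrease $\widetilde\beta_r$, so for a given sample the best choice of tolerances is $t_k=0$. With that choice, \eqref{eq:program} is a semidefinite program in the single variable $x$. Like the theorem of \cite{WP}, Theorem~\ref{thm:main} does not assert that $\widetilde\beta_r$ is close to $\lambda_1$.

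\section{Further Analysis of the Sampled Moments}

Nothing in this section is needed for Theorem~\ref{thm:main}. We use it to cover the upper bound and the confidence intervals that accompany the main theorem in \cite{WP}.

\subsection{Local Moments}

For $z\in\mathbb{R}^n$, we have
\[
z^T\big(I\pm D^{-1/2}WD^{-1/2}\big)z=\sum_{i<j}w_{ij}\Big(\frac{z_i}{\sqrt{d_i}}\pm\frac{z_j}{\sqrt{d_j}}\Big)^2 .
\]
Thus $L\succeq0$ and $2I-L\succeq0$. Denote the true spectral moments by $m_k^*:=\frac1n\sum_j\lambda_j^k$. The next lemma is essentially contained in \cite{PDJ,WP}; we include a proof.

\begin{lemma}\label{lem:local}
For $1\leq k\leq2r+1$, we have $1\leq\phi_i^{(k)}\leq2^{k-1}$ for every node $i$, and $\frac1n\sum_{i\in\cV}\phi_i^{(k)}=m_k^*$.
\end{lemma}

\begin{proof}
The eigenvalues $\theta_j$ of the principal submatrix $L_i$ lie in $[0,2]$. Diagonalizing $L_i$ gives $\phi_i^{(k)}=\sum_jp_j\theta_j^k$, where $p_j\geq0$ and $\sum_jp_j=\sum_jp_j\theta_j=1$. The two bounds follow from Jensen's inequality and from $\theta_j^k\leq2^{k-1}\theta_j$.

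Next, expand $[L^k]_{ii}$ as a sum over closed walks of length $k$ from $i$, with stationary steps allowed. After $\ell$ steps, such a walk is within $\min(\ell,k-\ell)\leq r$ hops of $i$. Hence $[L^k]_{ii}=\phi_i^{(k)}$, and summing over $i$ gives the trace of $L^k$.
\end{proof}

\subsection{The Companion Upper Bound}

For $y\in\mathbb{R}$, let $\mathbf{y}:=(1,y,\dots,y^{2r+1})$ and
\[
T_\ell:=\frac{n\,H_\ell(\bm)-H_\ell(\mathbf{y})}{n-1},\qquad \ell\in\{2r,2r+1\}.
\]
Wu and Preciado remark that their exact-moment upper bound \cite[Theorem 4.3]{WP} can be adapted to samples in the same way as the lower bound. Written out, the adapted program is
\begin{equation}\label{eq:upper}
\begin{array}{rrl}
\widetilde\delta_r:= & \displaystyle\sup_{y,\;\bm\in\cB} & y\\[2mm]
&\text{s.t.} & T_{2r}\succeq0,\quad yT_{2r}-T_{2r+1}\succeq0,\quad T_{2r+1}\succeq0 .
\end{array}
\end{equation}

\begin{theorem}\label{thm:upper}
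Let the tolerances be given by \eqref{eq:tk}. For every nonempty set $\cS\subseteq\cV$, we have $\widetilde\delta_r\geq\lambda_1$. If $|\cS|\leq n^2/4$, which is automatic when $n\geq4$, then $\widetilde\delta_r\geq2$.
\end{theorem}

\begin{proof}
Suppose first that $|\cS|\leq n^2/4$. Take $y=2$ and
\[
m_k:=\frac{(n-2)\,\wm_k+0^k+2^k}{n},\qquad\text{where }0^0=1.
\]
Then $m_0=m_1=1$, and
\[
(n-1)T_{2r}=(n-2)H_{2r}(\bwm)+ee^T,\qquad (n-1)T_{2r+1}=(n-2)H_{2r+1}(\bwm).
\]
Lemma~\ref{lem:key}, applied to $I$, $2I-L$ and $L$, gives the three constraints in \eqref{eq:upper}. For $2\leq k\leq2r+1$, we have $m_k-\wm_k=\frac2n(2^{k-1}-\wm_k)$. Lemma~\ref{lem:local} therefore yields
\[
0\leq m_k-\wm_k\leq\frac{2^k}{n}\,(1-4^{-r})\leq\frac{2^k}{n}\sqrt{\frac{\ln 4r}{2}}\leq t_k .
\]
The third inequality reads $3/4\leq\sqrt{\ln2}$ when $r=1$, and follows from $\ln8>2$ when $r\geq2$. The last one uses $|\cS|\leq n^2/4$. Thus $\bm\in\cB$ and $\widetilde\delta_r\geq2\geq\lambda_1$.

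Since $n-1\leq n^2/4$, only the case $\cS=\cV$ remains. Here $\bwm=\bm^*$ by Lemma~\ref{lem:local}, and we argue as in \cite{PDJ}. Take $\bm=\bm^*$ and $y=\lambda_1$, and put $u_j:=(1,\lambda_j,\dots,\lambda_j^r)^T$. The three matrices in \eqref{eq:upper} equal $\frac1{n-1}\sum_{j\geq2}g_j\,u_ju_j^T$, with $g_j=1$, $\lambda_1-\lambda_j$ and $\lambda_j$, respectively. All these coefficients are nonnegative, so $\widetilde\delta_r\geq\lambda_1$.
\end{proof}

The experiments in \cite{WP} use a different program, in which the first five moments are known exactly and only the higher ones are sampled. Theorems~\ref{thm:main} and \ref{thm:upper} make no claim about that variant.

\subsection{Intervals for the True Moments}\label{sec:true}

Randomness does matter if one wants the box $\cB$ to contain the true moments. For this separate statement we follow \cite{WP} and claim no simplification. We use Hoeffding's inequality \cite[Theorem 2 and Section 6]{Hoe}: if $s$ values are drawn uniformly, with or without replacement, from a finite population contained in $[0,b]$, then their mean differs from the population mean by $t>0$ or more with probability at most $2\exp(-2st^2/b^2)$.

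\begin{proposition}\label{prop:true}
Let $\cS$ be a uniform sample of fixed size, and let the tolerances be given by \eqref{eq:tk}. With probability at least $\Delta$, we have $\bm^*\in\cB$ and the pair $(x,\bm)=(\lambda_1,\bm^*)$ is feasible in \eqref{eq:program}.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:local} and Hoeffding's inequality with $b=2^{k-1}$, each of the $2r$ conditions $|m_k^*-\wm_k|\leq t_k$ fails with probability at most $(1-\Delta)/(2r)$. So $\bm^*\in\cB$ with probability at least $\Delta$. The two matrix constraints always hold, by Lemma~\ref{lem:key} applied to the sample $\cV$, whose sampled moments are $\bm^*$.
\end{proof}

In particular, $\Pr(\lambda_1\geq\widetilde\beta_r)\geq\Delta$ remains true if $\bm$ is frozen at $\bm^*$ in \eqref{eq:program}.

\section{Conclusion}

The lower bound of Wu and Preciado holds because the Hankel forms of the sampled moments are averages of quadratic forms on principal submatrices of the Laplacian. This explanation does not depend on how many nodes are sampled, on how they are chosen, or on how accurate the estimates are. The confidence intervals can therefore be dropped from the lower bound, which preserves its validity and can only increase its value. For the upper bound, the intervals \eqref{eq:tk} are so wide that the trivial value $2$ is feasible on every graph with at least four nodes.

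\end{document}
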